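# A short proof that time variation enables escaping from spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Lavaei and Arcak gave conditions under which a time-varying projected gradient flow leaves a spurious local minimum trajectory and then follows a dominant one. We derive their escaping theorem, including both of its jumping criteria and its tracking criterion, from one elementary estimate on the distance to a reference point. The proof covers nonlinear time-varying equality constraints and loses nothing in the constants. Two of the printed hypotheses must be replaced by the conditions that the original argument actually uses. Explicit counterexamples show that the criteria are false without these corrections.

## I. Introduction

Consider the family of nonconvex problems

$$\min_{x\in\mathbb R^n} f(x,t)\quad\text{s.t.}\quad g(x,t)=0,\tag{1}$$

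where $g$ takes values in $\mathbb R^m$ and the data are revealed as the time $t\ge0$ advances. Local search with a proximal penalty of weight $\alpha>0$, called the **inertia**, is modeled by

$$\dot x=-\frac1\alpha\,\mathcal P(x,t)\nabla_xf(x,t)-\mathcal Q(x,t)g'(x,t).\tag{P-ODE}$$

Here $g'=\partial_tg$, $\mathcal J=\partial_xg$, $\mathcal Q=\mathcal J^\top(\mathcal J\mathcal J^\top)^{-1}$ and $\mathcal P=I-\mathcal Q\mathcal J$.

The main theorem of Ding, Lavaei and Arcak [1, Thm. 6] says that solutions of (P-ODE) escape from one local minimum trajectory to another if the second dominates the first for long enough and $\alpha$ is not too large. It rests on three Lyapunov analyses [1, Thms. 3–5]. We ask: **can one short estimate replace all three?** The following example suggests which quantity to estimate.

### A. Motivating example

**Example 1.** Let $\alpha=1$ and $f(x,t)=F(x-12t)$ with $F'(e)=e(e-2)(e-3)$, and impose no constraint. In the variable $e=x-12t$, the global minimum is at $0$ and a spurious one is at $3$. The flow is

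$$\dot e=-(e+1)\big((e-3)^2+3\big).$$

The distance $|e+1|$ decays at rate at least $3$. Hence every solution ends up in the region of attraction of the global minimum.

### B. Our contributions

We bound such a distance once (Lemma 1) and obtain each criterion by substitution. This removes the two-region Lyapunov argument in [1, Thm. 3]. It also removes the square-root substitution, Taylor expansion, Dini derivative and comparison lemma in [1, Thms. 4 and 5]. We include the verification, left implicit in [1], that the target ball lies in the region of attraction.

The criteria cannot be proved exactly as printed. One needs a bound on the speed of the reference point, and the other two need an integral bound on every subinterval. The proofs in [1] use both conditions. We state them explicitly and refute the versions without them.

### C. Related work

**Escaping through time variation:** Fattahi et al. [2] introduced a differential equation for this phenomenon. Dominance and the criteria below are due to [1], and we know of no other proof of these criteria. Theorem numbers and comments on [1] refer to its arXiv version.

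**Estimates for perturbed systems:** Lemma 1 is classical. It is a form of the perturbation bound in Khalil [3, Sec. 9.3], whose method is followed in [1]. Related tracking bounds appear in [4, Sec. VI] and [5, Thm. 2]. Differentiating the distance almost everywhere is also a known device; the closest instance we know is Saoud [6, Thm. 4.6]. Our contribution is the reduction of the whole escaping theorem to this estimate, together with the counterexamples.

### D. Paper organization

Section II fixes the setting, and Section III gives the estimate. Section IV proves the theorems. Section V contains the counterexamples, on which no proof depends.

### E. Notation

Norms are Euclidean, and $\mathcal B_u(x)$ is the closed ball of radius $u$ about $x$. The feasible set is $\mathcal M(t)=\{x:g(x,t)=0\}$.

## II. Preliminaries and Problem Formulation

### A. Time-varying optimization with equality constraints

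A **local minimum trajectory** is a continuous curve $h$ such that $h(t)$ is a local minimizer of (1) for each $t$. We use the following assumptions from [1]. Differentiability is understood jointly in $(x,t)$, as it must be there for the implicit function theorem to apply.

**Assumption 1.** The maps $f$, $g$, $\nabla_xf$, $\mathcal J$ and $g'$ are continuously differentiable.

**Assumption 2.** Each $\mathcal M(t)$ is nonempty, and $\mathcal J(\cdot,t)$ has full row rank on it.

**Assumption 3.** Every local minimum trajectory is defined on $[0,\infty)$. Along it, the Hessian $H$ of the Lagrangian is positive definite on $\ker\mathcal J$.

These assumptions have two routine consequences.

First, local minimum trajectories are $C^1$. Indeed, $H\xi+\mathcal J^\top\zeta=0$ and $\mathcal J\xi=0$ give $\xi^\top H\xi=0$, so $\xi=0$ and then $\zeta=0$. Thus the implicit function theorem applies to the KKT system.

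Second, $\mathcal J\mathcal P=0$ and $\mathcal J\mathcal Q=I$, so $g$ is constant along (P-ODE) and feasible solutions stay feasible. The vector field is $C^1$ near the closed set $\{(x,t):g(x,t)=0\}$. By basic ODE theory [7, Ch. I], a feasible initial point determines a unique solution, which depends continuously on that point and exists as long as it stays bounded. The same holds for the **frozen flow**

$$\frac{dx}{ds}=-\mathcal P(x,t)\nabla_xf(x,t),\qquad t\text{ fixed}.\tag{2}$$

Fix two local minimum trajectories $h_1,h_2$. Call $e$ *feasible at $t$* if $e+h_2(t)\in\mathcal M(t)$. As in [1, Thms. 3–6], we assume throughout **local $(c,r)$-one-point strong convexity** around $h_2$. This means that $c,r>0$ and

$$e^\top(\mathcal P\nabla_xf)(e+h_2(t),t)\ge c\|e\|^2\tag{3}$$

for all $t\ge0$ and all $e\in\mathcal B_r(0)$ feasible at $t$.

### B. Jumping, tracking and escaping

Put $N_i(u,t)=\mathcal B_u(h_i(t))\cap\mathcal M(t)$. Call this set *attracted* if it lies in the region of attraction of $h_i(t)$, that is, if (2) converges to $h_i(t)$ from each of its points. Fix $t_1<t_2$ and $v>0$ such that $N_1(v,t_1)$ is attracted.

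**Definition 1.** The flow **$(v,u)$-jumps** from $h_1$ to $h_2$ over $[t_1,t_2]$ if $N_2(u,t_2)$ is attracted and contains $x(t_2)$ whenever $x(t_1)\in N_1(v,t_1)$. It **$(v,u)$-escapes** if this holds with every sufficiently large time in place of $t_2$.

**Definition 2.** A solution **$u$-tracks** $h_2$ if, for all large $t$, the set $N_2(u,t)$ is attracted and contains $x(t)$.

## III. Change of variables

With $e=x-h_2(t)$, equation (P-ODE) becomes

$$\dot e=-\frac1\alpha U(e,t),\qquad U(e,t)=(\mathcal P\nabla_xf+\alpha\mathcal Qg')(e+h_2(t),t)+\alpha\dot h_2(t).\tag{4}$$

The initial points of interest form the set $D'_v=N_1(v,t_1)-h_2(t_1)$. We write $U_{\rm av}(e)$ for the mean of $U(e,\cdot)$ over $[t_1,t_2]$.

### A. Dominant trajectory

**Definition 3.** Let $0\le\rho<r$. A **region of domination** is a compact set $D\supseteq D'_v\cup\mathcal B_\rho(0)$ such that every feasible solution of (4) that is in $D$ at $t_1$ remains there until $t_2$.

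In particular, these solutions exist on all of $[t_1,t_2]$.

**Definition 4.** Let $w>0$. The trajectory $h_2$ is **$(\alpha,w)$-dominant** over $D$ if, for each $t\in[t_1,t_2]$, the field $U(\cdot,t)$ has a zero $\bar e(t)\in\mathcal B_\rho(0)$ with

$$(e-\bar e(t))^\top U(e,t)\ge w\|e-\bar e(t)\|^2\quad\text{for all }e\in D\text{ feasible at }t.\tag{5}$$

It is **on-average $(\alpha,w)$-dominant** if the same holds with $U_{\rm av}$ in place of $U$ and with a constant $\bar e$.

### B. A unified view of jumping and tracking

Call locally integrable functions $\delta_1$ and $\delta_2\ge0$ **admissible** on an interval, with constants $\eta_1,\eta_2\ge0$, if

$$\int_s^t\delta_1(\tau)\,d\tau\le\eta_1(t-s)+\eta_2\quad\text{for all }s\le t\text{ in that interval}.\tag{6}$$

**Lemma 1.** *Let $\delta_1,\delta_2$ be admissible on $[t_0,t]$, and let $y$ be absolutely continuous there. Suppose that, almost everywhere,*

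$$\dot y=-a+p,\qquad y^\top a\ge k\|y\|^2,\qquad\|p\|\le\delta_1\|y\|+\delta_2,$$

*where $k$ is a constant. Then, with $\beta=k-\eta_1$,*

$$\|y(t)\|\le \mathrm e^{\eta_2}\Big(\mathrm e^{-\beta(t-t_0)}\|y(t_0)\|+\int_{t_0}^t\mathrm e^{-\beta(t-\tau)}\delta_2(\tau)\,d\tau\Big).$$

*Proof.* The function $u=\|y\|$ is absolutely continuous, and $\dot u\le(\delta_1-k)u+\delta_2$ almost everywhere. Where $y\ne0$, this follows from $\dot u=y^\top\dot y/u$. Where $y=0$, the function $u$ has a minimum, so its derivative is zero if it exists. Multiply the inequality at time $\tau$ by $\exp\int_\tau^t(\delta_1-k)$ and integrate over $[t_0,t]$. By (6), this factor is at most $\mathrm e^{\eta_2-\beta(t-\tau)}$. ∎

Table I lists three ways to write (4) as $\dot y=-a+p$. In each row, $y^\top a\ge k\|y\|^2$ is exactly Definition 4 or (3).

**Table I. The three uses of Lemma 1**

| | $y$ | $a$ | $p$ | $k$ |
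|---|---|---|---|---|
| Jumping | $e-\bar e(t)$ | $U/\alpha$ | $-\dot{\bar e}$ | $w/\alpha$ |
| Jumping by averaging | $e-\bar e$ | $U_{\rm av}/\alpha$ | $(U_{\rm av}-U)/\alpha$ | $w/\alpha$ |
| Tracking | $e$ | $\mathcal P\nabla_xf/\alpha$ | $-\mathcal Qg'-\dot h_2$ | $c/\alpha$ |

The next lemma settles the attraction requirement on $h_2$ in Definitions 1 and 2.

**Lemma 2.** *A solution of (2) starting in $N_2(r,t)$ satisfies $\|x(s)-h_2(t)\|\le \mathrm e^{-cs}\|x(0)-h_2(t)\|$. Hence $N_2(u,t)$ is attracted for all $u\le r$.*

*Proof.* Put $e=x(s)-h_2(t)$. By (3), $\frac{d}{ds}\|e\|^2\le-2c\|e\|^2$ whenever $\|e\|\le r$. This derivative is negative on the sphere $\|e\|=r$, so the solution stays in the ball. Integration gives the bound. ∎

## IV. Main results

### A. Jumping

We allow any landing radius $R\in(\rho,r]$. The choice in [1] is $R=r$.

**Theorem 1 (Jumping).** *Let $h_2$ be $(\alpha,w)$-dominant over $D$, with $\bar e(\cdot)$ Lipschitz of constant $\delta$. Suppose that for each $e_1\in D'_v$ there is $\theta\in(0,1)$ such that*

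$$\alpha\delta\le\theta w(R-\rho),\qquad t_2-t_1\ge\frac{\alpha}{(1-\theta)w}\ln\frac{\|e_1-\bar e(t_1)\|}{R-\rho}.\tag{7}$$

*Then the flow $(v,R)$-jumps from $h_1$ to $h_2$ over $[t_1,t_2]$.*

*Proof.* The solution from $e_1$ stays feasible and in $D$. Put $q=\mathrm e^{-w(t_2-t_1)/\alpha}$, so that the second condition in (7) reads $q\|e_1-\bar e(t_1)\|\le q^\theta(R-\rho)$. Apply Lemma 1 to the first row of Table I, with $\delta_1=\eta_1=\eta_2=0$ and $\delta_2=\delta$:

$$\|e(t_2)-\bar e(t_2)\|\le q\|e_1-\bar e(t_1)\|+(1-q)\frac{\alpha\delta}{w}\le\big(q^\theta+\theta(1-q)\big)(R-\rho)\le R-\rho.$$

The last step is Bernoulli's inequality. Since $\|\bar e(t_2)\|\le\rho$, we get $\|e(t_2)\|\le R$. ∎

**Theorem 2 (Jumping by averaging).** *Let $h_2$ be on-average $(\alpha,w)$-dominant over $D$. Let $\delta_1,\delta_2$ be admissible on $[t_1,t_2]$, with*

$$\tfrac1\alpha\|U(e,t)-U_{\rm av}(e)\|\le\delta_1(t)\|e-\bar e\|+\delta_2(t)\tag{8}$$

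*for all $e\in D$ feasible at $t$. Put $\beta=w/\alpha-\eta_1$, and suppose that for every $e_1\in D'_v$,*

$$\mathrm e^{\eta_2}\Big(\mathrm e^{-\beta(t_2-t_1)}\|e_1-\bar e\|+\int_{t_1}^{t_2}\mathrm e^{-\beta(t_2-\tau)}\delta_2(\tau)\,d\tau\Big)\le R-\rho.\tag{9}$$

*Then the flow $(v,R)$-jumps from $h_1$ to $h_2$ over $[t_1,t_2]$.*

*Proof.* The solution from $e_1$ stays feasible and in $D$. By Lemma 1 and the second row of Table I, the left side of (9) bounds $\|e(t_2)-\bar e\|$. Hence $\|e(t_2)\|\le R$. ∎

### B. Tracking

**Theorem 3 (Tracking).** *Let $\delta_1,\delta_2$ be admissible on $[t_0,\infty)$, and let $\gamma$ be measurable. Suppose that*

$$\|\dot h_2(t)\|\le\gamma(t),\qquad\|(\mathcal Qg')(e+h_2(t),t)\|\le\delta_1(t)\|e\|+\delta_2(t)\tag{10}$$

*for all $t\ge t_0$ and all $e\in\mathcal B_r(0)$ feasible at $t$. Suppose also that $\Gamma=\sup_{t\ge t_0}(\delta_2+\gamma)$ satisfies*

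$$\alpha\,(\mathrm e^{\eta_2}\Gamma+\eta_1r)\le cr.\tag{11}$$

*Then every feasible solution with*

$$\|e(t_0)\|\le r\,\mathrm e^{-\eta_2}\tag{12}$$

*exists for all $t\ge t_0$ and $r$-tracks $h_2$. Moreover, with $\beta=c/\alpha-\eta_1$,*

$$\|e(t)\|\le\mathrm e^{\eta_2}\Big(\mathrm e^{-\beta(t-t_0)}\|e(t_0)\|+\int_{t_0}^t\mathrm e^{-\beta(t-\tau)}(\delta_2+\gamma)(\tau)\,d\tau\Big)\le r.\tag{13}$$

*Proof.* Condition (11) says that $\mathrm e^{\eta_2}\Gamma\le\beta r$. So, with $q=\mathrm e^{-\beta(t-t_0)}$, the middle term of (13) is at most

$$q\,\mathrm e^{\eta_2}\|e(t_0)\|+(1-q)r\le r.\tag{14}$$

By Lemma 1 and the third row of Table I, the first inequality in (13) holds provided $\|e\|\le r$ on $[t_0,t]$. It remains to show that the solution stays in this ball, which also gives global existence.

If (12) is strict, then so is (14), and there can be no first time at which $\|e\|=r$. If (12) is an equality, Lemma 2 provides feasible initial points of smaller norm that converge to $e(t_0)$. Their solutions stay in the ball, and by continuous dependence so does $e$. ∎

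### C. Escaping

**Theorem 4 (Escaping).** *Assume the hypotheses of Theorem 1 or Theorem 2. Assume also (10) and (11) with $t_0=t_2$, for a possibly different pair $\delta_1,\delta_2$ admissible on $[t_2,\infty)$ with constants $\eta_1,\eta_2$. If the solutions from $D'_v$ satisfy (12) at $t_2$, then the flow $(v,r)$-escapes from $h_1$ to $h_2$. This last condition is automatic when $R\le r\mathrm e^{-\eta_2}$.*

*Proof.* By Theorem 1 or 2, each solution from $D'_v$ exists up to $t_2$ and satisfies $\|e(t_2)\|\le R$. By Theorem 3, it satisfies $\|e(t)\|\le r$ for all $t\ge t_2$. By Lemma 2, each $N_2(r,t)$ is attracted. ∎

**Remark 1.** If the constraints are absent or independent of time, the tracking quantities $\delta_1,\delta_2,\eta_1,\eta_2$ can all be taken to be zero. Then $R=r$ suffices, and (11) becomes $\alpha\sup\gamma\le cr$.

### D. Discussion

With $R=r$, Theorems 1–4 give [1, Thms. 3–6], subject to two corrections and one matter of reading.

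**Speed of the reference point:** The printed [1, Thm. 3] has $\rho/(t_2-t_1)$ in place of $\delta$ in (7). It also assumes that $U$ is nonsingular, in order to differentiate $\bar e$. Its proof arrives at our condition, with $\delta=\sup\|\dot{\bar e}\|$. It then substitutes a claimed lower bound for $\delta$, where an upper bound is needed. Theorem 1 gives the printed statement whenever $\delta\le\rho/(t_2-t_1)$. Example 2 shows that it fails in general.

**Subintervals:** In [1, Thms. 4 and 5], condition (6) is written only with the initial time as lower limit, although the proofs use arbitrary lower limits. Examples 3 and 4 show that both theorems fail under the narrower reading.

**Initial condition:** Condition (12) is also among the hypotheses of [1, Thm. 6], where it is printed at time $0$. We read it at $t_2$, when tracking begins. It cannot hold at the start of the jump, because distinct minima have disjoint regions of attraction.

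## V. Counterexamples

In each example $\alpha=1$ and the initial time is $0$. The data are smooth, Assumptions 1–3 hold, and $f$ is uniformly bounded below on the feasible sets, as [1] requires.

**Example 2 (The speed bound is needed).** Let $\tau=(\cos4t,\sin4t)$, $\nu=(-\sin4t,\cos4t)$ and $\dot z=-2\tau$. Write $x-z=s\tau+u\nu$ and set

$$f=F(s)+Ksu,\qquad g=\mathrm e^{t/2}u,\qquad F'(s)=s(s-3)(s-4),$$

where $K=(2-F'(0.1))/0.8=1.08625$. The minimum trajectories are $h_2=z$ and $h_1=z+4\tau$. Condition (3) holds with $(c,r)=(6.5,0.9)$, and we take $v=1/2$. Direct computation gives

$$U=(F'(s)+Ku-2)\,\tau+(u/2-4s)\,\nu .$$

Since $F''\ge-13/3$, we have $\det\partial_eU=F''/2+4K>0$ everywhere. A zero of $U$ satisfies $u=8s$ and $F'(s)+8Ks=2$, whose left side is strictly increasing. So the only zero is $\bar e=0.1\tau+0.8\nu$, and we may take $\rho=0.81$.

At feasible points $u=0$, and

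$$(e-\bar e)^\top U=(F'(s)-2)(s-0.1)+3.2s=s^2(s^2-7.1s+12.7)+0.2\ge0.2 .$$

Also $e^\top U\to\infty$ as $\|e\|\to\infty$, uniformly in $t$. Hence a large ball $D$ is a region of domination, and (5) holds on it with some $w>0$ independent of $t_2$. All printed hypotheses of [1, Thm. 3] therefore hold for large $t_2$. So do (10) and (11), with $\gamma=2$, $\delta_1=\eta_1=4.1$, $\delta_2=0$ and $\eta_2=0.05$.

However, feasible solutions obey $\dot s=2-F'(s)$, which is positive at $s=4$. The solution starting at $h_1(0)$ keeps $s\ge4$ and never jumps.

**Example 3 (Subintervals are needed for averaging).** Take $n=1$ with no constraint. Let $\mu=6+2\sin t$, $f(0,t)=0$ and

$$\partial_xf=x\big((x-\mu)^2-1\big).$$

Then $h_2=0$ and $h_1=\mu+1$, and (3) holds with $(c,r)=(8,1)$. If $t_2$ is a positive multiple of $2\pi$, then $U_{\rm av}(e)=e((e-6)^2+1)$. So $h_2$ is on-average dominant with $\bar e=\rho=0$, $w=v=1$ and $D=[-10,10]$. On $D$ we have $|U-U_{\rm av}|\le C|e|$, with $C$ independent of $t_2$.

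Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ before $t_2-S-1$ and to $1$ after $t_2-S$. Then (8) holds with $\delta_1=C\chi$ and $\delta_2=10C(1-\chi)$. For $\eta_1=1/2$ and $\eta_2=1$, the left side of (9) is at most

$$8\,\mathrm e^{1-t_2/2}+20C\,\mathrm e^{1-S/2}.$$

Choose $S$ large and then $t_2$ much larger. This makes the bound less than $1$ and gives $\int_0^t\delta_1\le t/2$ on $[0,t_2]$. The printed hypotheses of [1, Thm. 4] now hold.

Yet at $x=\mu$ we have $\dot x-\dot\mu=\mu-2\cos t>0$. The solution starting at $h_1(0)$ stays above $\mu\ge4$ and never jumps.

**Example 4 (Subintervals are needed for tracking).** Let $\omega\ge0$ be a sum of smooth bumps, the $j$-th having mass $j$ and support in $[4j^2,4j^2+1]$. Then $\int_0^t\omega\le t/4$. Put $\nu(\psi)=(\cos\psi,\sin\psi)$, $\dot\psi=-\omega-1/4$ and $\dot z=\omega\,\nu'(\psi)$, and set

$$h_2=z+\nu(\psi),\qquad f=\tfrac12\|x-h_2\|^2,\qquad g=\tfrac12(\|x-z\|^2-1).$$

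At a feasible point $x=z+\nu(\psi+\phi)$,

$$e^\top\mathcal P\nabla_xf=\|e\|^2\big(1-\tfrac14\|e\|^2\big),\qquad\|\mathcal Qg'\|=\omega|\sin\phi|\le\omega\|e\|,\qquad\|\dot h_2\|=\tfrac14 .$$

Thus (3), (10) and (11) hold with $(c,r)=(3/4,1)$, $\delta_1=\omega$, $\delta_2=0$, $\gamma=\eta_1=1/4$ and $\eta_2=\ln2$. Condition (6) holds for $s=0$. The flow is

$$\dot\phi=\tfrac14-\sin\phi+\omega(1-\cos\phi).$$

Suppose that a solution $1$-tracks $h_2$. Up to a multiple of $2\pi$, we then have $|\phi|\le\pi/3$ for all large $t$. In this range $\dot\phi\ge1/20$ whenever $\phi\le1/5$, so eventually $\phi\ge1/5$. Integrating over the $j$-th bump gives $2\pi/3\ge j(1-\cos\frac15)-1$ for all large $j$, a contradiction. Hence no solution $1$-tracks $h_2$.

## VI. Conclusion

Jumping, jumping by averaging and tracking are the same distance estimate, taken about a moving zero of $U$, a zero of its average, and the origin. With two necessary corrections to the printed hypotheses, this proves the escaping theorem of [1] for general equality-constrained problems.
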